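# Understanding Deep Nonlinear Contrastive Learning: Global Convergence to the Latent Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Contrastive Learning (CL) on crops of several sizes trains a deep nonlinear network to global optimality, and we identify what each layer learns. The data follow a latent tree model with $q$ hidden states, and the network is a tree of bilinear layers, all trained jointly. Under a rank condition, for any depth, any width $D\ge q$ and any positive weighting of the crops, every critical point of the population loss is a global minimum or a strict saddle. Gradient flow reaches a global minimum from almost every initialization. There, each layer linearly encodes its hidden variable (InfoNCE, unambiguous models with full support) or its belief propagation message (a spectral loss, general models). For unambiguous models of logarithmic depth, we further prove that perturbed stochastic gradient descent on a regularized InfoNCE loss recovers the hidden variables with polynomial time and polynomially many unlabeled samples. Finally, we show that these features can be out of reach of PCA and of all low-degree polynomials.

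## 1 Introduction

A central question about contrastive learning (CL) is which features it produces inside a deep nonlinear network. Tian (2022) wrote CL as a game between the weights $\theta$ and a pairwise importance $\alpha$. With $\alpha$ fixed, he proved that a deep linear network performs Principal Component Analysis (PCA), and he analyzed two-layer ReLU networks on one-hot data. This leaves open what happens when $\alpha$ and $\theta$ move together, what deep nonlinear layers learn, and why the result can be better than PCA.

In this paper, we answer these questions for networks with multiplicative nonlinearities and hierarchical data. The views are two disjoint crops of a string. We prove that every second-order stationary point is globally optimal, that gradient flow almost surely converges to one, and that the trained network then performs exact inference in the data model, layer by layer. The importance $\alpha$ changes throughout training, the depth is arbitrary, and the width can be as small as the number of hidden states.

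The difficulty is that each layer serves many terms of the loss, and badly trained upper layers might hold it in a bad state. We show that they cannot. Averaging a layer's output over all inputs with the same hidden state helps every term at once, *whatever the upper weights are*. At a critical point, a layer that has not finished learning therefore has a spare direction, and this direction yields negative curvature.

We then give a quantitative result with finite samples. Here a different mechanism protects each layer: with a little noise, a feature written along a random direction of a wide layer is almost invisible to the layers above. Neither result uses labels, stop-gradients or a layerwise schedule. Both assume that the tree is known, and neither covers ReLU networks.

## 2 Related Work

**Theory of contrastive learning.** HaoChen et al. (2021) and Parulekar et al. (2023) describe minimizers of contrastive losses, without analyzing training. Training has been analyzed for linear or shallow networks (Wen & Li, 2021; Tian, 2022; 2023). Tian et al. (2020) proposed latent trees as a model for deep CL and showed that neurons which start out selective for a hidden variable are amplified. They do not prove global convergence. Contrasting at several scales is used in practice (Bachman et al., 2019; Löwe et al., 2019).

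**Learning hierarchical models.** Latent trees can be learned by spectral methods under rank conditions like ours (Mossel & Roch, 2006). For the Random Hierarchy Model (RHM) of Cagnetta et al. (2024), Ren et al. (2026) analyze layerwise training with labels. Daniely (2026) analyzes layerwise training with intermediate labels. Allen-Zhu & Li (2023) train all layers jointly, with labels and with signals that decay rapidly across levels. Closest to our setting, Korchinski et al. (2026) prove that a clustering algorithm learns the RHM without labels, and observe the same behavior experimentally in a network trained end to end. Their sample bound is much smaller than ours, but it is not proved for gradient descent.

**Landscapes of deep networks.** Our architecture is a tree tensor network (Cohen et al., 2016). Furman et al. (2026) show that a benign landscape in such networks can coexist with worst-case hardness, so control of local minima alone does not give efficient learning. We borrow the use of a spare direction from low-rank semidefinite programming (Burer & Monteiro, 2005; Mei et al., 2017). Our boundedness proof builds on conservation laws of gradient flow (Du et al., 2018; Bah et al., 2022).

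## 3 Contrastive Learning on Crops of a Latent Tree

**Notation.** $|\cdot|$ is the Euclidean or Frobenius norm, $e_a$ is a standard basis vector, and $J$ is the all-ones matrix. A point is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) if the gradient has norm at most $\epsilon$ and the Hessian is $\succeq-\epsilon I$. SOSP means $0$-SOSP. Any other critical point is a *strict saddle*.

### 3.1 The data model and the network

Fix a rooted tree of height $L\ge1$ with $d$ leaves, in which each internal node has two children. It need not be balanced. Each node $v$ has a hidden state $z_v\in[q]$, generated from the root down. Given $z_v$, the pair of states $(z_l,z_r)$ of its children is drawn from a rule $P_v(\cdot,\cdot\mid z_v)$. Each leaf emits a token from a finite alphabet, with a law depending on its state. All states and tokens have positive marginal probability. The *crop* $x_v$ is the string of tokens below $v$. Given $z_v$, it is independent of everything outside the subtree of $v$.

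The model is *unambiguous* if, at each node, each pair of states or each token can be produced by at most one state. Then $z_v$ is a function of $x_v$. The binary RHM is an example.

Each non-root node has a weight matrix $W_v$ and computes
$$h_v=W_v\phi_v\in\mathbb R^D,\qquad \phi_v=\begin{cases}e_{x_v}&v\text{ a leaf},\\ h_l\otimes h_r&v\text{ has children }l,r.\end{cases}$$
We call this network `DeepBilin`. On a balanced tree it is locally connected. On a chain it is a multiplicative recurrent network with untied weights.

### 3.2 Two contrastive losses

The augmentation picks an ordered pair $c=(v,u)$ of nodes with disjoint crops from a set $\mathcal P$, with probability $\beta_c>0$. We call $v$ the *query* and $u$ the *key*. The key uses the same network, with its own last layer $U_c$. The score and the total loss are
$$s_c(x,y)=\langle h_v(x),\,U_c\phi_u(y)\rangle,\qquad \mathcal L(\theta)=\sum_{c\in\mathcal P}\beta_c\,\mathcal L_c(s_c),$$
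where $\theta$ collects all $W_v$ and $U_c$. Let $(x,y_0)$ be the two crops of one string, and let $y_1,\dots,y_N$, $N\ge1$, be key crops of independent strings. We consider two settings.

**Setting I (InfoNCE).** The model is unambiguous and every string has positive probability. For any $\nu>0$,
$$\mathcal L_c(s)=\mathbb E\Big[-s(x,y_0)+\log\sum_{j=0}^Ne^{s(x,y_j)}\Big]+\nu\,\mathbb E_x\big(\mathbb E_{y_1}s(x,y_1)-1\big)^2 .$$
InfoNCE (van den Oord et al., 2018) is unchanged when a function of $x$ is added to $s$. The last term fixes that function and vanishes at the optimum. Descending the first term means ascending $\mathbb E\sum_j\alpha_j\,(s(x,y_0)-s(x,y_j))$, where $\alpha$ is the softmax of the current scores. This is the game of Tian (2022), with inner-product scores and with both players moving.

**Setting II (spectral loss).** The model is arbitrary. Negatives are drawn from $\pi$, the product of the token marginals, which amounts to shuffling each position across samples. We use the loss of HaoChen et al. (2021) with these negatives:
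$$\mathcal L_c(s)=-2\,\mathbb E\,s(x,y_0)+\mathbb E_\pi\, s(x,y)^2 .$$

In both settings $\mathcal L_c$ has a unique minimizer among *all* score functions (Lemma 1). It is
$$s_c^*(x,y)=m_v(x)^\top S_c\,m_u(y),$$
with the following *messages* $m_v\in\mathbb R^q$ and matrices $S_c$. Here $r(a,b)=\frac{\mathbb P(z_v=a,\,z_u=b)}{\mathbb P(z_v=a)\mathbb P(z_u=b)}$.

| Setting | $m_v(x)_a$ | $S_c(a,b)$ |
|---|---|---|
| I | $\mathbf 1\{z_v(x)=a\}$ | $\log r(a,b)-\mathbb E\log r(a,z_u)+1$ |
| II | $\mathbb P(x_v=x\mid z_v=a)/\pi(x)$ | $\mathbb P(z_v=a,z_u=b)$ |

In Setting II, $m_v$ is the upward message of belief propagation. Multiplying it by the prior and normalizing gives the posterior of $z_v$. In both settings $m_v=T_v(m_l\otimes m_r)$ for a matrix $T_v$.

**Assumption 1 (The views identify the state).** For each non-root $v$, the vectors $S_c\,m_u(y)$ span $\mathbb R^q$. Here $c=(v,u)$ ranges over the pairs in $\mathcal P$ for which $u$ has smaller height than the parent of $v$, and $y$ ranges over the crops at $u$.

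Suppose $\mathcal P$ contains all ordered sibling pairs. In Setting I, the assumption then holds for almost all rule probabilities (Lemma 3). In Setting II, it holds if the rules, the emissions and the joint laws of sibling states have rank $q$.

## 4 Representation Learning in Deep Bilinear CL is Hierarchical Inference

### 4.1 Every second-order stationary point is global

Let $\Pi_w$ project functions of $x_w$ onto the span of the coordinates of $m_w$. It is $\mathbb E[\,\cdot\mid z_w]$ in Setting I, and the orthogonal projection in $L^2(\pi)$ in Setting II. It acts on a score with all other tokens held fixed.

**Lemma 1 (Averaging helps every term).** *$\mathcal L_c$ is analytic and strictly convex, with minimizer $s^*_c$. If the crop of $w$ lies within either crop of $c$, then $\langle\nabla\mathcal L_c(s),\Pi_ws-s\rangle<0$ unless $\Pi_ws=s$.*

This is a form of the Rao–Blackwell inequality. It leads to our first main result.

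**Theorem 1 (Landscape of `DeepBilin`).** *In either setting, let Assumption 1 hold and let $D\ge q$. At every SOSP of $\mathcal L$:*

- *$s_c=s_c^*$ for all $c\in\mathcal P$. Thus the point is a global minimum, and no other architecture attains a smaller loss.*
- *For each non-root $v$ there is a matrix $R_v$ with $R_vh_v(x)=m_v(x)$ for all crops $x$.*

In Setting I with $D=q$, the matrix $R_v$ is invertible. Each layer then outputs its hidden variable, up to a change of basis, and nothing else.

**Remark.** The width is optimal, since the second conclusion is impossible in Setting I when $D<q$. Small crops are also needed. If $\mathcal P$ has no pair of two leaves, every score has degree greater than two in $\theta$, so $\theta=0$ is an SOSP that is not optimal.

### 4.2 Gradient flow finds the hierarchy

The sublevel sets of $\mathcal L$ are unbounded, because adjacent layers can be rescaled against each other. Trajectories are nevertheless bounded.

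**Lemma 2.** *In either setting, every trajectory of $\dot\theta=-\nabla\mathcal L(\theta)$ is bounded.*

**Theorem 2 (Global convergence).** *Under the hypotheses of Thm. 1, gradient flow converges from every initialization. For Lebesgue-almost every initialization, the limit satisfies both conclusions of Thm. 1.*

In particular, Gaussian initialization of any scale succeeds with probability one.

## 5 Learning from Polynomially Many Samples

Thm. 2 concerns the population loss and gives no rate. For finite samples we must also control the activations, since a product over $d$ tokens can be exponentially large on rare strings.

### 5.1 A regularized objective

In this section the model is unambiguous, and strings of probability zero are allowed. The pairs are $(v,v')$, where $v'$ is the sibling of $v$, and we index them by $v$. Their probabilities $\beta_v\ge\beta>0$ are arbitrary. The loss $\ell:\mathbb R^{N+1}\to[0,\infty)$ is a $C^3$ function of the scores. Our main example is InfoNCE with logit decay,
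$$\ell(s)=-s_0+\log\sum_je^{s_j}+\tfrac\nu2|s|^2. \tag{1}$$
Let $z,z_0',\dots,z_N'$ be the states of $x,y_0,\dots,y_N$. Let $S_v$ be the $q\times q$ matrix minimizing $\mathbb E\,\ell\big(S(z,z'_0),\dots,S(z,z_N')\big)$.

**Assumption 2 (Conditioning).** For some $\gamma\in(0,\frac12]$:

- the alphabet size, $q$, $N$, $\ell(0)$ and the norm of $\nabla^3\ell$ are at most $1/\gamma$;
- $\gamma I\preceq\nabla^2\ell\preceq I/\gamma$;
- $\mathbb P(z_v=a)\ge\gamma$ and $\sigma_{\min}(S_v)\ge\gamma$ for all non-root $v$ and all $a$.

We add noise between layers, so that $\phi_v=\tilde h_l\otimes\tilde h_r$ with $\tilde h_w=h_w+\sigma\xi_w$. The $\xi_w$ are standard Gaussian, independent across nodes and forward passes. We also discount passes with large activations. Put
$$\omega_v=\exp\Big(-\rho^{-2}\sum_{w}|h_w|^2\Big),$$
where $w$ ranges over the subtree of $v$, and let $\omega_v^-$ omit the term $w=v$. For one training tuple write
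$$k_j=U_v\phi_{v'}(y_j),\quad s_j=\langle h_v(x),k_j\rangle,\quad K=\sum_j|k_j|^2,\quad \omega=\omega_v(x)\prod_j\omega^-_{v'}(y_j).$$
The objective is $F=\sum_v\beta_vF_v$, where
$$F_v=\mathbb E\big[\omega\,(\ell(s)+\mu K)+(1-\omega)\mu\rho^2\big]+\lambda|U_v|^2. \tag{2}$$
As $\rho\to\infty$, this becomes the contrastive loss with an $\ell_2$ penalty on activations and weight decay on the key layers.

### 5.2 Polynomial guarantees

Call a quantity *polynomial* if it is at most $(\gamma^{-L}/(\epsilon\beta))^{O(1)}$, with an absolute exponent. For a balanced tree, uniform $\beta_v$ and fixed $\gamma$, this is polynomial in $d/\epsilon$.

**Theorem 3 (Robust landscape).** *Let Assumption 2 hold and let $\epsilon\in(0,1)$. There are polynomial values of $D,\rho,1/\sigma,1/\mu,1/\lambda,1/\epsilon'$, depending only on $\gamma,L,\epsilon,\beta$, with the following property. At every $\epsilon'$-SOSP with $F(\theta)\le F(0)+1$, each non-root node has a linear probe $R_v$ with*
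$$\mathbb P\big[\arg\max_a\,(R_v\tilde h_v)_a\ne z_v\big]\le\epsilon .$$

We train all weights together by minibatch stochastic gradient descent (SGD), starting at $\theta=0$ and using one fixed step size. Each epoch begins with a small random perturbation. The output is the point just before the perturbation of a uniformly random epoch.

**Corollary 1.** *With polynomial time and polynomially many unlabeled strings, this algorithm returns, with probability at least $1-\epsilon$, a network satisfying the conclusion of Thm. 3.*

**Remark.** The corollary uses the likelihood-ratio estimate of $\nabla F$ (Williams, 1992). Backpropagation estimates the same gradient without bias, but we have no polynomial bound on its variance.

## 6 How the Learned Representation Differs from PCA

Consider a complete binary tree whose states lie in $\mathbb Z_3$, with a uniform root and with leaves that emit their state. A node in state $z$ *copies* with probability $1/9$, producing $(2z,2z)$. Otherwise it *splits*, producing $(a,z-a)$ with $a$ uniform. We call this model `Mod3`.

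**Theorem 4.** *With sibling pairs, `Mod3` belongs to Setting I and satisfies Assumption 1. For the loss in Eqn. 1, it satisfies Assumption 2 with $\gamma$ independent of $L$. However, if the crop $x_v$ has $n$ tokens, any polynomial of degree $k$ in their one-hot encodings has squared correlation at most $k\,n^{-0.58}$ with any function of $z_v$.*

Linear regression on PCA features, on deep linear CL features, or on polynomial kernel features of degree up to $\sqrt n$ therefore explains a vanishing fraction of the variance. `DeepBilin` recovers $z_v$ exactly at width 3. Low-degree bounds of this kind were studied by Koehler & Mossel (2022).

Following Moitra et al. (2020), one can also take the states in the group $A_5$, with $z_v=z_lz_r$. For generic rule probabilities, Thm. 2 shows that a network of width 60 learns iterated multiplication in $A_5$ without labels. This problem is $\mathsf{NC}^1$-complete (Barrington, 1989).

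## 7 Conclusion and Future Work

We proved that contrastive learning on crops of several sizes has no spurious second-order stationary points in deep bilinear networks, and that its layers learn to infer the hidden variables of a latent tree. For unambiguous models of logarithmic depth, a regularized version does so with polynomial time and data.

**Future work.** Thm. 1 uses linearity in each child, so ReLU layers need a new argument. Polynomial bounds for ambiguous models, removal of the factor $\gamma^{-O(L)}$, and learning the tree itself also remain open.

## A Proofs

### A.1 Section 4

**Proof of Lemma 1.** A score is a finite table, and analyticity is clear.

In Setting I, the second derivative in direction $f$ is
$$\mathbb E\,\mathrm{Var}_{j\sim\alpha}f(x,y_j)+2\nu\,\mathbb E_x(\mathbb E_yf(x,y))^2 .$$
By full support, it vanishes only if every $f(x,\cdot)$ is constant with mean zero, that is, only if $f=0$.

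InfoNCE is the cross-entropy for the position of the positive among the randomly ordered $y_j$. The posterior of this position is proportional to $r(z_v(x),z_u(y_j))$. Hence $s_c^*$ minimizes the first term, and it makes the second term zero.

Next we show $\mathcal L_c(\Pi_ws)\le\mathcal L_c(s)$. In each string of the tuple that contains the crop of $w$, hide the tokens below $w$ and reveal $z_w$. Reveal all other tokens. The conditional mean of $s(x,y_j)$ is then $(\Pi_ws)(x,y_j)$, so Jensen's inequality applies to the first term. It also applies to the second term if $w$ is on the query side. If $w$ is on the key side, the second term is unchanged.

In Setting II, $\mathcal L_c(s)=\|s-s^*_c\|^2_{L^2(\pi)}+\text{const}$. The operator $\Pi_w$ is an orthogonal projection because $\pi$ is a product measure. It fixes $s_c^*$ by the recursion for messages. So again $\mathcal L_c(\Pi_ws)\le\mathcal L_c(s)$.

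In both settings, if $\Pi_ws\ne s$, strict convexity gives
$$\langle\nabla\mathcal L_c(s),\Pi_ws-s\rangle<\mathcal L_c(\Pi_ws)-\mathcal L_c(s)\le0.\qquad\blacksquare$$

**Proof of Theorem 1.** Fix an SOSP. Call $v$ *ready* if $m_v$ is a linear function of $\phi_v$. Leaves are ready. We first show that $s_c=s^*_c$ whenever both nodes of $c=(v,u)$ are ready.

*Step 1: averaging changes no score.* Each score that depends on $W_v$ has the form
$$s_{c'}=\langle h_v(x_v),\,b_{c'}\rangle,$$
where the vector $b_{c'}$ depends only on the other tokens and the other weights. Since $v$ is ready, $\Pi_vh_v=\bar W\phi_v$ for some $\bar W$. The derivative of $\mathcal L$ in the direction $\bar W-W_v$ is
$$\sum_{c'}\beta_{c'}\langle\nabla\mathcal L_{c'}(s_{c'}),\Pi_vs_{c'}-s_{c'}\rangle .$$
It is zero, so Lemma 1 gives $\Pi_vs_{c'}=s_{c'}$ for each of these scores. Equivalently,
$$\big\langle(h_v-\Pi_vh_v)(x_v),\,b_{c'}\big\rangle=0\quad\text{for all values of all tokens.} \tag{3}$$

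*Step 2: a spare direction.* One of three cases holds.

1. $h_v\ne\Pi_vh_v$. Normalize a nonzero value of the difference to a unit vector $e$. By Eqn. 3, $e$ is orthogonal to every value of every $b_{c'}$.
2. The values of $h_v$ do not span $\mathbb R^D$. Choose a unit vector $e$ orthogonal to all of them.
3. $h_v=Mm_v$ for a $D\times q$ matrix $M$, and the values of $h_v$ span $\mathbb R^D$.

In Case 3, $D=q$ and $M$ is invertible. Since $u$ is ready, some value of $U_c$ gives the score $s_c^*$. The loss is convex in $U_c$, and $U_c$ affects no other score. Stationarity therefore gives $s_c=s_c^*$.

*Step 3: the Hessian.* In Cases 1 and 2, let $f$ be a coordinate of $m_v$ and $f'$ a coordinate of $m_u$. Write $k=U_c\phi_u$. By readiness, we can move $W_v$ and $U_c$ along lines so that $h_v$ becomes $h_v+afe$ and $k$ becomes $k+bf'e$, with $a,b\in\mathbb R$. The features $\phi_u$ do not change, because the crops are disjoint. Thus $s_c$ becomes
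$$s_c+a\,f\otimes\langle e,k\rangle+b\,\langle e,h_v\rangle\otimes f'+ab\,f\otimes f' ,$$
and no other score depends on $b$.

In Case 1, all scores are constant on the line $b=0$. In Case 2, they are constant on the line $a=0$. So the Hessian in $(a,b)$ has a zero diagonal entry, and its off-diagonal entry is $\beta_c\langle\nabla\mathcal L_c(s_c),f\otimes f'\rangle$. Positive semidefiniteness forces this entry to vanish.

Taking linear combinations gives $\langle\nabla\mathcal L_c(s_c),s^*_c\rangle=0$. Stationarity under scaling of $U_c$ gives $\langle\nabla\mathcal L_c(s_c),s_c\rangle=0$. By convexity $\mathcal L_c(s_c^*)\ge\mathcal L_c(s_c)$, so $s_c=s_c^*$.

*Step 4: induction on height.* Let $p$ be an internal node, and suppose that all nodes of smaller height are ready. Let $v$ be a child of $p$. For each pair $c=(v,u)$ in Assumption 1, we have shown that
$$\langle m_v(x),S_cm_u(y)\rangle=\langle h_v(x),U_c\phi_u(y)\rangle .$$
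The vectors $S_cm_u(y)$ span $\mathbb R^q$, so $m_v=R_vh_v$ for some $R_v$. Applying this to both children gives $m_p=T_p(R_l\otimes R_r)\phi_p$, so $p$ is ready. Hence all nodes are ready, and both conclusions follow. $\blacksquare$

**Proof of Lemma 2.** The *readers* of a non-root node $v$ with parent $p$ are the weights contracted with $h_v$. They are $W_p$ (if $p$ is not the root), the $U_c$ with key $p$, and the $U_c$ with query $v$. Reshape each reader $X$ into a matrix $X^{(v)}$ whose $D$ rows correspond to the contracted index.

For invertible $G$, replacing $W_v$ by $GW_v$ and each $X^{(v)}$ by $G^{-\top}X^{(v)}$ changes no score. Differentiating at $G=I$ gives
$$(\nabla_{W_v}\mathcal L)W_v^\top=\sum_XX^{(v)}(\nabla_{X^{(v)}}\mathcal L)^\top .$$
Adding the transpose shows that the flow conserves
$$\Delta_v=W_vW_v^\top-\sum_XX^{(v)}X^{(v)\top}.$$
The scores stay bounded along the flow, because a strictly convex function with a minimizer has bounded sublevel sets.

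Suppose $|\theta(t_i)|\to\infty$, and let $\bar\theta$ be a limit point of $\theta(t_i)/|\theta(t_i)|$. The scores and the $\Delta_v$ are homogeneous polynomials of positive degree, so they all vanish at $\bar\theta$. We show that $\bar\theta=0$, contradicting $|\bar\theta|=1$.

At $\bar\theta$, let $E_v$ be the column space of $W_v$. Since $\Delta_v=0$, the columns of every $X^{(v)}$ lie in $E_v$. We claim that the values of $h_v$ span $E_v$. This is clear at a leaf. If it holds for the children of $v$, the values of $\phi_v$ span $E_l\otimes E_r$. This space contains the rows of $W_v$, which proves the claim.

Similarly, for $c=(v,u)$, the columns of $U_c$ lie in the span of the values of $h_v$, and its rows lie in the span of the values of $\phi_u$. So $s_c=0$ implies $U_c=0$. The equations $\Delta_v=0$ now give $W_v=0$, from the children of the root downward. $\blacksquare$

**Proof of Theorem 2.** A bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984). For a $C^2$ function, the initial points whose gradient flow converges to a strict saddle form a null set (Bah et al., 2022). Combine these facts with Lemma 2 and Thm. 1. $\blacksquare$

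### A.2 Section 5

**Proof of Theorem 3.** Let $\eta\le\gamma^2/2$, to be fixed at the end, and set
$$B=\frac2{\gamma\beta},\quad\mu=\eta\beta,\quad A^2=\frac B\mu,\quad\rho^2=\frac1{\sigma^2}=\frac{A^2}\eta,\quad\lambda=\frac\mu{A^4},\quad\epsilon'=\lambda\sqrt{\lambda/B}.$$
We write $C$ for bounds of the form $\gamma^{-O(1)}$ and $Q$ for bounds of the form $(\gamma\eta\beta)^{-O(1)}$. The exponents are absolute, and *neither bound depends on $D$*. We choose $D$ so that $Q/\sqrt D\le\mu$ for all the bounds $Q$ below.

Since $F(0)=\ell(0)$, every $F_v$ is at most $B$. All terms in Eqn. 2 are nonnegative, so
$$\mathbb E(1-\omega)\le\eta,\qquad\mathbb E\,\omega K\le A^2,\qquad|U_v|^2\le B/\lambda. \tag{4}$$

Put $s_j^*=S_v(z,z_j')$. Nonnegativity and smoothness of $\ell$ give $|\nabla\ell(0)|\le C$. Strong convexity and $\mathbb E\ell(s^*)\le\ell(0)$ then give $\mathbb E|s^*|^2\le C$. Each value of $(z,z_1')$ has probability at least $\gamma^2$, so $|S_v|\le C$ and $|\nabla\ell(s^*)|\le C$.

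We prove by induction on $t$ that each node whose parent has height at most $t$ has a matrix $R_v$ with
$$|R_v|^2\le CA^2,\qquad\mathbb E\,\omega_v|R_v\tilde h_v-e_{z_v}|^2\le\epsilon_t, \tag{5}$$
where $\epsilon_0=0$ and $\epsilon_t=C(\epsilon_{t-1}+\eta)$. The choice of $\eta$ will ensure $\epsilon_t\le1$. Fix $v$ whose parent has height $t$.

*Step 1: a good score is available.* Let $G_v=T_v(R_l\otimes R_r)$, where $T_v$ is the $0/1$ matrix sending a pair of states to its parent state, chosen arbitrarily on impossible pairs. At a leaf, let $G_v$ send each token to its state. Define $G_{v'}$ in the same way, and put $g=G_v\phi_v$ and $g'=G_{v'}\phi_{v'}$. Then $|G_v|^2\le CA^4$, and Lemma 4 gives
$$\mathbb E\,\omega_v^-|g-e_{z_v}|^2\le C\epsilon_{t-1},\qquad\mathbb E\,\omega_v^-|g|^2\le C.$$
The same bounds hold for $v'$. Let $\hat s_j=g(x)^\top S_v\,g'(y_j)$. A second use of Lemma 4 gives
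$$Y^2:=\mathbb E\,\omega|\hat s-s^*|^2\le C\epsilon_{t-1}.$$

Fix $a\in[q]$, and let $e$ be a uniformly random standard basis vector of $\mathbb R^D$. Consider the direction
$$\delta W_v=e\,e_a^\top G_v,\qquad\delta U_v=e\,e_a^\top S_vG_{v'},$$
whose squared norm is at most $CA^4$. It moves $h_v$ with velocity $fe$ and $k_j$ with velocity $f_j'e$, where $f=g_a$ and $f'_j=(S_vg'(y_j))_a$. Dots denote derivatives along this line.

*Step 2: the other terms barely react.* Let $u\ne v$ be such that $F_u$ depends on $W_v$. The node $v$ occurs in one pass of the tuple if it is on the query side, and in $N+1$ passes if it is on the key side. Stack the corresponding values of $h_v,\xi_v,f$ as $\mathbf h,\boldsymbol\xi,\mathbf f$.

Condition on the strings and on the noise strictly below $v$. The conditional mean of the integrand of $F_u$ is
$$\mu\rho^2+\omega_0\,b(\mathbf h)H(\mathbf h),\qquad b(\mathbf h)=e^{-|\mathbf h|^2/\rho^2},\qquad H(\mathbf h)=\mathbb E\,\Psi(\mathbf h+\sigma\boldsymbol\xi).$$
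Here $\omega_0$ is the product of the factors $\omega_v^-$, and $\Psi$ is $\ell(s)+\mu K-\mu\rho^2$ times the remaining factors of $\omega$. In particular, $H\ge-\mu\rho^2$.

We have $\ell(s)+\mu K\le C(1+|h_u|^2)(1+K)$. The noise of the two children of the key node enters neither $\omega$ nor $h_u$, so we can integrate it by Lemma 5. Every activation in the resulting bound is either part of $\mathbf h$ or is absorbed by its own factor $e^{-|h_w|^2/\rho^2}$. With Eqn. 4, the conditional $L^2$ norm of $\Psi$ satisfies
$$\|\Psi\|_2\le Q(1+|\mathbf h|)^{O(1)}.$$

The velocity of $\mathbf h$ is $\mathbf v=\mathbf f\otimes e$. Differentiating the Gaussian density gives
$$\dot H=\sigma^{-1}\mathbb E\big[\Psi\langle\boldsymbol\xi,\mathbf v\rangle\big],\qquad\ddot H=\sigma^{-2}\mathbb E\big[\Psi\,(\langle\boldsymbol\xi,\mathbf v\rangle^2-|\mathbf f|^2)\big].$$
For the $D$ values of $e$, the variables $\langle\boldsymbol\xi,\mathbf v\rangle$ are independent $N(0,|\mathbf f|^2)$. Bessel's inequality and Cauchy–Schwarz give
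$$\mathbb E_e\dot H^2\le\frac{|\mathbf f|^2\|\Psi\|_2^2}{\sigma^2D},\qquad|\mathbb E_e\ddot H|\le\frac{\sqrt2\,|\mathbf f|^2\|\Psi\|_2}{\sigma^2\sqrt D}.$$
Also
$$\dot b=-\frac{2\langle\mathbf h,\mathbf v\rangle}{\rho^2}b,\qquad\ddot b=\Big(\frac{4\langle\mathbf h,\mathbf v\rangle^2}{\rho^4}-\frac{2|\mathbf f|^2}{\rho^2}\Big)b,\qquad\mathbb E_e\langle\mathbf h,\mathbf v\rangle^2\le\frac{|\mathbf f|^2|\mathbf h|^2}D.$$
Expand $\mathbb E_e(\ddot bH+2\dot b\dot H+b\ddot H)$. The term $-2|\mathbf f|^2bH/\rho^2$ is at most $2\mu|\mathbf f|^2$. The other terms total at most $Q|\mathbf f|^2/\sqrt D$, because $b$ absorbs powers of $|\mathbf h|$. Since $\mathbb E\,\omega_0|\mathbf f|^2\le C$, we obtain
$$\mathbb E_e\ddot F_u\le C\mu. \tag{6}$$

*Step 3: the term of $v$ reacts fully.* Up to an additive constant and the factors $\omega^-$, which do not move, the integrand of $F_v$ is
$$\Phi(I)=e^{-|h_v|^2/\rho^2}\big(\ell(s)+\mu K-\mu\rho^2\big),\qquad I=(|h_v|^2,s,K).$$
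We have $\ddot I=2\big(f^2,(ff_j')_j,\sum_jf_j'^2\big)$. As $\ell+\mu K\ge0$,
$$\nabla\Phi\cdot\ddot I\le2e^{-|h_v|^2/\rho^2}\Big(\sum_j\partial_j\ell(s)ff'_j+\mu f^2+\mu\sum_jf_j'^2\Big).$$
The vector $\dot I$ is linear in $\langle e,h_v\rangle$ and the $\langle e,k_j\rangle$, so
$$\mathbb E_e|\dot I|^2\le\frac CD\Big(f^2+\sum_jf_j'^2\Big)(|h_v|^2+K).$$
Moreover, $|\nabla^2\Phi|\le Ce^{-|h_v|^2/\rho^2}(1+|h_v|^2)(1+K)$. Absorb the powers of $|h_v|$ into the exponential, then apply Hölder's inequality and Lemma 5 to $f,f_j',k_j$. This shows that $\dot I^\top\nabla^2\Phi\,\dot I$ contributes at most $Q/D$. Weight decay contributes at most $C\lambda A^4=C\mu$. Hence
$$\mathbb E_e\ddot F_v\le2\,\mathbb E\Big[\omega\sum_j\partial_j\ell(s)ff_j'\Big]+C\mu. \tag{7}$$

At an $\epsilon'$-SOSP, $\ddot F\ge-C\epsilon'A^4\ge-C\mu$. Combine Eqns. 6 and 7, sum over $a$, and divide by $\beta_v$. The products $ff'_j$ sum to $\hat s_j$, so
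$$-\mathbb E\,\omega\nabla\ell(s)\cdot\hat s\le C\eta .$$
The weight $\omega$ does not depend on $U_v$. The derivative under scaling of $U_v$ therefore gives $\beta_v\mathbb E\,\omega\nabla\ell(s)\cdot s\le\epsilon'|U_v|\le\mu$. Together,
$$\mathbb E\,\omega\nabla\ell(s)\cdot(s-\hat s)\le C\eta. \tag{8}$$

*Step 4: the learned score is accurate.* Given the states $z,z'_0,\dots,z_N'$, the $N+2$ passes are independent. For any integrable function $\psi$ of a query pass and a key pass, the conditional mean of $\psi(x,y_j)$ is $\bar\psi(z,z_j')$, with the same $\bar\psi$ for every $j$. Optimality of $S_v$ thus gives
$$\sum_j\mathbb E\big[\partial_j\ell(s^*)\,\psi(x,y_j)\big]=0 .$$
Take $\psi(x,y_j)=\omega_v(x)\,\omega^-_{v'}(y_j)\,(\hat s_j-s_j)$. By Eqn. 4, the product of the other $N$ factors of $\omega$ has conditional mean in $[1-\eta/\gamma^2,1]\subseteq[\frac12,1]$. With $X^2:=\mathbb E\,\omega|s-s^*|^2$, it follows that
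$$\big|\mathbb E\,\omega\nabla\ell(s^*)\cdot(\hat s-s)\big|\le C\eta\,\mathbb E\,\omega|\hat s-s|\le C\eta(X+Y).$$
Strong convexity and Eqn. 8 now give
$$\begin{aligned}\gamma X^2&\le\mathbb E\,\omega\big(\nabla\ell(s)-\nabla\ell(s^*)\big)\cdot\big((s-\hat s)+(\hat s-s^*)\big)\\&\le C\eta+C\eta(X+Y)+XY/\gamma .\end{aligned}$$
Hence $X^2\le C(\eta+\epsilon_{t-1})$.

*Step 5: the probe.* For a state $i$, let $p_i=\mathbb E[\omega_{v'}^-(y_1)\mathbf 1\{z_1'=i\}]$, which is at least $\gamma/2$. Let $M$ be the matrix with rows
$$p_i^{-1}\,\mathbb E\big[\omega^-_{v'}(y_1)\,k_1\mathbf 1\{z'_1=i\}\big].$$
The pass on $y_1$ is independent of all other passes. Jensen's inequality, with the conditional lower bound $\frac12$ from Step 4 and Eqn. 4, gives
$$\mathbb E\,\omega_v|Mh_v-S_v^\top e_z|^2\le CX^2,\qquad|M|^2\le C\,\mathbb E\,\omega K\le CA^2 .$$
Put $R_v=S_v^{-\top}M$. Its norm bound does not use the induction hypothesis. Replacing $h_v$ by $\tilde h_v$ adds at most $\sigma^2|R_v|^2\le C\eta$ to the error. This proves Eqn. 5.

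Finally, $\epsilon_L\le(2C)^L\eta$. A wrong prediction forces $|R_v\tilde h_v-e_{z_v}|^2\ge\frac12$, so its probability is at most $\eta+2\epsilon_L$. Taking $\eta=\epsilon\gamma^{c_0L}$ for a large absolute constant $c_0$ finishes the proof. $\blacksquare$

**Proof of Corollary 1.** We check the hypotheses of Lemma 6 on the set where all $|U_v|\le\sqrt{B/\lambda}+3$. By Eqn. 4, this set contains every point within distance 3 of $\{F\le F(0)+1\}$.

For fixed strings, write the expectation in Eqn. 2 as
$$\mu\rho^2+\int p_\theta(\tilde h)\,\omega\,\big(\ell(s)+\mu K-\mu\rho^2\big)\,d\tilde h,$$
where $p_\theta$ is the product of the densities $N(\tilde h_w;W_w\phi_w,\sigma^2I)$. With the $\tilde h_w$ held fixed, every $\phi_w$ is constant. So the $h_w$ and $k_j$ are linear in $\theta$, and $\log(p_\theta\omega)$ is quadratic in $\theta$.

We have $|\phi_w|\le(|h_l|+|\xi_l|)(|h_r|+|\xi_r|)$ at internal nodes, and $|k_j|\le|U_v||\phi_{v'}|$. Each derivative of the integrand of order at most three is therefore bounded by $p_\theta\omega$ times a polynomial in $\sum_w|h_w|^2$ and $\sum_w|\xi_w|^2$, of absolute degree and with polynomial coefficients. The factor $\omega$ absorbs powers of the first sum. The second is a chi-square variable with polynomially many degrees of freedom.

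Hence the first three derivatives of $F$ are polynomially bounded. Sample $v$, the strings and the noise, take the gradient of the integrand divided by $p_\theta$, and add the gradient of $\lambda|U_v|^2$. This is an unbiased estimate of $\nabla F$, computable in polynomial time, and by the same bounds its second moment is polynomial. Apply Lemma 6 with $\delta=\epsilon$, and then Thm. 3. $\blacksquare$

### A.3 Section 6

**Proof of Theorem 4.** In `Mod3`, $z_v=z_l+z_r$, all states are uniform, and siblings have joint law $I/27+8J/81$. So the model is unambiguous with full support. In Setting I, $S_c=\log(11/8)\,(I-J/3)+J$, which is invertible.

For Eqn. 1, symmetry and uniqueness give $S_v=aI+bJ$, independently of $v$ and $L$. Stationarity under adding a constant gives $(N+1)(a/3+b)=-2a/27$. If $a=0$, then $S_v=0$. This is impossible, since the derivative at $0$ in direction $I$ is $-\frac{2N}{27(N+1)}$. Thus the eigenvalues $a$ and $a+3b$ are nonzero, and Assumption 2 holds.

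Now condition on the types (copy or split) in the subtree of $v$. They are independent of $z_v$. Define $\kappa=1$ at leaves, $\kappa_v=\min(\kappa_l,\kappa_r)$ at copy nodes, and $\kappa_v=\kappa_l+\kappa_r$ at split nodes.

We claim that any set of fewer than $\kappa_v$ tokens is independent of $z_v$. At a copy node, apply induction to both children. At a split node, one child has fewer of these tokens than its value of $\kappa$, so their law does not depend on its state. The state of the other child is independent of $z_v$. This proves the claim.

Let $t$ be the height of $v$, so that $n=2^t$. The inequalities $1/\min(i,j)\le1/i+1/j$ and $1/(i+j)\le(1/i+1/j)/4$ give
$$\mathbb E[1/\kappa_v]\le\big(\tfrac19\cdot2+\tfrac89\cdot\tfrac12\big)^t=(2/3)^t\le n^{-0.58}.$$
Let $f$ have degree $k$, and let $\chi(z_v)$ have mean zero and variance one. Each monomial of $f$ involves at most $k$ tokens, so $\mathbb E[f\chi\mathbf 1\{\kappa_v>k\}]=0$. By Cauchy–Schwarz and Markov's inequality,
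$$(\mathbb Ef\chi)^2\le\mathbb Ef^2\cdot\mathbb P(\kappa_v\le k)\le k\,n^{-0.58}\,\mathbb Ef^2 .$$
Apply this to $f-\mathbb Ef$. $\blacksquare$

## B Other Lemmas

**Lemma 3.** *In Setting I, fix which state produces each pair and each token. For almost all root and rule probabilities, $S_c$ is invertible for every sibling pair.*

*Proof.* $\det S_c$ is analytic on a connected parameter set, so it suffices to find one point where it is nonzero. Any positive joint law of two sibling states can be realized. Indeed, it determines a rule and a positive marginal for the parent. Extend that marginal to a positive joint law with the parent's sibling, and continue up to the root. The joint law $(I/q+J/q^2)/2$ gives $S_c=\log(q+1)\,(I-J/q)+J$, which is invertible. $\blacksquare$

**Lemma 4.** *Consider two passes that are independent given their states $z_1,z_2$, with the law of each depending only on its own state. Suppose each state has marginal probability at least $\gamma$. If the passes have weights $\omega_i\in[0,1]$ and outputs $g_i$ with $\mathbb E\,\omega_i|g_i-e_{z_i}|^2\le\delta$, then*
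$$\mathbb E\,\omega_1\omega_2|g_1\otimes g_2-e_{z_1}\otimes e_{z_2}|^2\le3\big(2\delta/\gamma+\delta^2/\gamma^2\big).$$

*Proof.* With $\Delta_i=g_i-e_{z_i}$, the difference is $\Delta_1\otimes e_{z_2}+e_{z_1}\otimes\Delta_2+\Delta_1\otimes\Delta_2$. Condition on the states and use $\mathbb E[\omega_i|\Delta_i|^2\mid z_i]\le\delta/\gamma$. $\blacksquare$

**Lemma 5.** *Let $\sigma\le1\le\rho$ and $p\ge2$. For any matrix $M$, the expectation over $\xi_l,\xi_r$ satisfies*
$$\mathbb E|M(\tilde h_l\otimes\tilde h_r)|^p\le\big(p\,|M|(1+|h_l|)(1+|h_r|)\big)^p .$$
*Consequently $\mathbb E\,\omega_v^-|M\phi_v|^p\le c_p(|M|\rho^2)^p$ at every node, where $c_p$ depends only on $p$.*

*Proof.* The second moment matrix of $\tilde h_l\otimes\tilde h_r$ has operator norm $(|h_l|^2+\sigma^2)(|h_r|^2+\sigma^2)$. This gives the case $p=2$, without the factor $p$. A polynomial $Z$ of degree two in Gaussians satisfies $\|Z\|_p\le(p-1)\|Z\|_2$ (Janson, 1997). Apply this to each coordinate and use the triangle inequality in $L^{p/2}$. For the last claim, $\omega_v^-$ absorbs the powers of $|h_l|$ and $|h_r|$, and $|\phi_v|=1$ at leaves. $\blacksquare$

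The last lemma follows the coupling argument of Jin et al. (2017). We include it because we need local smoothness assumptions and a bound on the final loss.

**Lemma 6.** *Let $F:\mathbb R^n\to[0,\infty)$ and $\Lambda\ge\max(1,F(0))$. Within distance 3 of $\{F\le F(0)+1\}$, suppose that the first three derivatives of $F$ have norm at most $\Lambda$, and that unbiased gradient estimates with second moment at most $\Lambda^2$ are available. For $\epsilon',\delta\in(0,1)$, perturbed SGD from $0$ returns an $\epsilon'$-SOSP with $F\le F(0)+1$ with probability at least $1-\delta$, using $\mathrm{poly}(n,\Lambda,1/\epsilon',1/\delta)$ estimates.*

*Proof.* Use step size $1/\Lambda$, $E$ epochs of $T$ steps, and perturbations uniform in a ball of radius $r$, where
$$R=\frac1{8T},\quad\Delta=\frac{\Lambda R^2}{64T},\quad E=\Big\lceil\frac{8\Lambda}{\delta\Delta}\Big\rceil,\quad r=\frac1{2\Lambda E},\quad r_0=\frac{\delta r}{4\sqrt n},\quad\chi=\frac{r_0}{8T}.$$
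Choose $T\ge\Lambda/\epsilon'$ with $(1+\epsilon'/\Lambda)^Tr_0>4R$. A polynomial $T$ suffices, since $1/r_0$ is polynomial in $T$. By Chebyshev's inequality, a polynomial batch size makes all gradient errors at most $\chi$, except with probability $\delta/4$.

With such errors, a step $u$ has length at most 2 and changes $F$ by at most $-\Lambda|u|^2/4+\chi^2/\Lambda$. So $F$ rises by at most $\Lambda r+T\chi^2/\Lambda\le1/E$ during any epoch, and all iterates satisfy $F\le F(0)+1$.

Say that an epoch starting at $\theta$ *escapes* if it leaves the ball of radius $R$ around $\theta$. Then $\sum|u|^2\ge R^2/(4T)$, and $F$ falls by at least $\Delta$. Since $F\ge0$, at most a fraction $\delta/4$ of the epochs escape. It remains to show that an epoch whose start is not an $\epsilon'$-SOSP escapes, except with probability $\delta/4$.

If $|\nabla F(\theta)|>\epsilon'$, the first step has length at least $\epsilon'/(2\Lambda)\ge4R$, so the epoch escapes.

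Otherwise, let $e$ be a unit eigenvector for the least eigenvalue $\lambda_{\min}<-\epsilon'$ of $\nabla^2F(\theta)$, and put $a=1+|\lambda_{\min}|/\Lambda$. Call a perturbed start *stuck* if some sequence of errors of size at most $\chi$ keeps it in the ball for $T$ steps. Suppose two stuck starts differ by $ce$ with $c\ge r_0$. The difference $\zeta_t$ of their trajectories satisfies
$$\big|\zeta_{t+1}-(I-\nabla^2F(\theta)/\Lambda)\zeta_t\big|\le R|\zeta_t|+2\chi .$$
The matrix here has operator norm $a$. Induction on $t\le T$ gives
$$|\zeta_t-a^tce|\le a^t\big(\tfrac32RTc+2T\chi\big)\le a^tc/2 .$$
Thus $|\zeta_T|\ge a^Tr_0/2>2R$, a contradiction. The stuck set therefore meets each line parallel to $e$ in a set of diameter at most $r_0$, so its probability is at most $r_0\sqrt n/r=\delta/4$. Adding the three failure probabilities proves the lemma. $\blacksquare$
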